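\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remarks}{Remarks}[section]
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\sw}{\mathbf{s}^N}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\En}{\mathcal{E}}

\title{A Two-Sided Characterization of Sync Words for Arbitrary Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact location of a sync word of length $N$ sent over a memoryless channel at a time that is uniform in $A$ slots. Sundaram, Jalihal and Ramaiyan let the channel $Q$ vary with $A$ and proposed $e^{N\alpha(Q)}>A$ as a sufficient condition for vanishing error, where $\alpha(Q)$ is the synchronization threshold. We show that their hypotheses do not suffice, and we replace the condition by upper and lower bounds that hold for every memoryless channel, every $N$ and $A$, and every composition of the word. The least error probability, with or without sequential decoding, is bounded on both sides by the probability that one of two sums of independent log-likelihood ratios falls below an explicit level. The bounds differ only by a shift $\pm\gamma$ of the levels and by universal terms that decay exponentially in $\gamma$. For the AWGN channel with on-off inputs of peak power $P$, and $NP/\sigma^2$ of order $\log A$, we determine the optimal error probability up to $o(1)$ for every scaling of $N$. The critical value of $NP/(2\sigma^2\log A)$ rises from $1$ to $4$ as $\log N/\log A$ goes from $0$ to $1$.
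\end{abstract}

\section{Introduction}
In one-shot frame synchronization, a receiver listens to an otherwise idle channel and must name the slot in which a known word begins \cite{Massey,CTW}. The problem arises when a device, such as a sensor, transmits rarely and at unpredictable times. The designer of such a device chooses both the length of the word and the strength of its symbols. It is therefore natural to let both the length and the channel depend on the timing uncertainty.

The receiver has two tasks. It must tell the word from noise, and it must tell the word from its own shifts. For a fixed channel the second task costs nothing to first order. When the channel varies, either task can be the harder one. We identify one sum of independent random variables for each task and prove that the two sums govern the optimal error probability on every memoryless channel (Theorem~\ref{thm:main}).

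\subsubsection*{Related Literature}
Chandar, Tchamkerten and Wornell \cite{CTW} found the synchronization threshold of a fixed discrete memoryless channel (DMC) and proved a strong converse. Fading and Markov channels were treated in \cite{Fading} and \cite{Markov}. The closest work is that of Sundaram, Jalihal and Ramaiyan \cite{SJR}, whose main theorem is a sufficient condition for channels that vary with $A$. We discuss it in Section~\ref{sec:motivation}.

Data transmission under asynchronism was studied, for fixed channels, in \cite{TCW,CTT,Pol,LT}. The capacity formula of Chandar, Tchamkerten and Tse \cite{CTT} has a divergence constraint and a mutual information constraint. Our two sums are their analogues, with shifts of one word in the role of messages. Polyanskiy \cite{Pol} and Li and Tchamkerten \cite{LT} obtained second-order coding rates with exact location of the codeword. As in that line of work, we use a random word and likelihood ratio thresholds. Our converse uses the change-of-measure method of \cite{VH,PPV}.

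The new steps are to identify how many shifts really compete with the true one, and to reject them at a cost that is bounded uniformly in the channel and in $N$. The second step was suggested by the permanent inequality of Bristiel and Caputo \cite{BC}, in which a random permutation loses a fraction of about $1/\log N$ in the exponent compared with independent sampling. That inequality does not apply directly, because a word and its shifts are dependent. We prove what we need in Lemma~\ref{lem:perm}, using the random-order averaging idea of Radhakrishnan \cite{Rad}.

\section{System Set-up}
\label{sec:setup}
A memoryless channel $Q$ has an arbitrary input set $\mathcal X$, an arbitrary measurable output space, and an idle input $x(0)\in\mathcal X$. A word $\sw=(s_1,\dots,s_N)$ is sent in slots $v,\dots,v+N-1$, where $v$ is uniform on $\{1,\dots,A\}$. All other slots carry $x(0)$. A decoder forms an estimate $\hat v$ from $y_1,\dots,y_{A+N-1}$ and errs if $\hat v\ne v$. It is \emph{sequential} if the event $\{\hat v=t\}$ is determined by $y_1,\dots,y_{t+N-1}$.

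Let $\eps(\sw)$ be the least error probability over all rearrangements of $\sw$ and all decoders. Let $\eps_\seq(\sw)$ be the same quantity for sequential decoders. Their infima over all words of length $N$ are $\eps^*$ and $\eps^*_\seq$.

Logarithms are natural. The synchronization threshold of \cite{CTW} is
\[
\alpha=\alpha(Q)=\sup_{x}D\big(Q(\cdot|x)\,\|\,Q(\cdot|x(0))\big),
\]
and $x(1)$ denotes a maximizer when one exists. For a given word, let $q_0$ and $q_i$ be the densities of $Q(\cdot|x(0))$ and $Q(\cdot|s_i)$ with respect to a common measure. Write $H(f,g)=1-\int\sqrt{fg}=\frac12\int(\sqrt f-\sqrt g)^2$, and put
\[
n=N-1,\qquad \bar q=\frac1n\sum_{i=2}^Nq_i,\qquad h=H(\bar q,q_0),\qquad M=\min\{A,N,1/h\}.
\]
Here $\bar q=q_0$ if $N=1$, and $1/0=\infty$.

\begin{definition}
Let $Y_1,\dots,Y_N$ be independent, with $Y_i\sim q_i$. The detection sum and the location sum of $\sw$ are
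\[
S=\sum_{i=1}^N\log\frac{q_i(Y_i)}{q_0(Y_i)},\qquad
T=\log\frac{q_1(Y_1)}{q_0(Y_1)}+\sum_{i=2}^N\log\frac{q_i(Y_i)}{\bar q(Y_i)}.
\]
They take values in $(-\infty,\infty]$. The margin of $\sw$ is the random variable
\[
\Delta=\min\{S-\log A,\;T-\log M\}.
\]
\end{definition}

Informally, the change from the law $q_0$ to the average law $\bar q$ reveals the start of the word to within about $1/h$ slots. About $M$ shifts remain, and only the pattern of the word can separate them.

In asymptotic statements $A\to\infty$, and $Q$, $N$ and $\sw$ may all depend on $A$. Limits of random variables are in probability, and $o_P$ and $O_P$ have their usual meanings.

\section{Motivation}
\label{sec:motivation}
Theorem 1 of \cite{SJR} assumes that $N\to\infty$, that $\alpha\to\infty$, and that $Q(\cdot|x(1))$ and $Q(\cdot|x(0))$ converge. It states that the error probability vanishes if $e^{N\alpha}>A$. The two examples below meet these hypotheses and even have $N\alpha/\log A\to\infty$. In both, $\mathcal X=\{x(0),x(1)\}$ and $N=\lceil\sqrt{\log A}\,\rceil$. Their error probabilities are verified in Section~\ref{sec:sequences}.

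\begin{example}\label{ex:rare}
On the outputs $\{0,1,2\}$, let
\[
Q(\cdot|x(1))=(0,\,1-N^{-2},\,N^{-2}),\qquad Q(\cdot|x(0))=(1-N^{-1}-\delta,\,N^{-1},\,\delta),
\]
with $\delta=A^{-N^2}$. Then $\alpha\sim\log A$, but $\eps^*\to1$.
\end{example}

Here $\alpha$ is dominated by an output that is rarely seen. The outline in \cite{SJR} takes the divergence from the idle law to be nearly $\alpha$ throughout a fixed neighbourhood of the limiting signal law, and this step fails. One might hope that concentration of the log-likelihood ratio would repair the statement. It does not.

\begin{example}\label{ex:photon}
On the outputs $\{0,1\}$, let $Q(1|x(1))=c(\log N)/N$ and $Q(1|x(0))=A^{-2}$, where $c>0$ is fixed. Then $N\alpha\sim2c\log N\log A$, and the constant word has $S/(N\alpha)\to1$. Nevertheless $\eps^*\to1$ if $c<e$, while $\eps^*_\seq\to0$ if $c>e$.
\end{example}

In Example~\ref{ex:photon} the word is easy to detect for every $c$, and the obstacle is to locate it. A general characterization must therefore use more than the mean of $S$, and it must account for location separately.

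\section{A General Characterization of the Error Probability}
\label{sec:general}
The following theorem needs no assumption on the channel, its alphabets or the length of the word.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every memoryless channel, all $A,N\ge1$, every word $\sw$ and every $\gamma\ge0$,
\[
\PP(\Delta\le-\gamma)-19e^{-\gamma/3}\;\le\;\eps(\sw)\;\le\;\eps_\seq(\sw)\;\le\;\PP(\Delta\le\gamma)+Ce^{-\gamma/104}.
\]
\end{theorem}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The upper bound uses a rearrangement of the given word. The theorem therefore applies under any peak, energy or other additive cost constraint.
\item The law of $\Delta$ does not determine the error exactly, so some gap between the bounds is unavoidable. Take binary outputs with $Q(1|x(0))=1/A$, an input $a$ that always gives $1$, and an input $b$ that always gives $0$. The word $(a)$ has $\Delta\equiv0$ and error $(1-1/A)^A\to1/e$. The word $(a,b,\dots,b)$ of length $A$ also has $\Delta\equiv0$. Its error is zero, since $v$ is the position of the last $1$ in the first $A$ slots.
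\item The constant $C$ given by the proof is very large, and the upper bound is not meant for numerical use. What matters is that $C$ is the same for all channels, so that the theorem applies to arbitrary sequences of channels.
\end{enumerate}
\end{remarks}

\begin{IEEEproof}[Proof of the lower bound]
\textit{Setup:} Fix a rearrangement and a decoder. Let $\PP_t$ be the output law given $v=t$. Under $\PP_t$, let $Y_i$ be the output in the slot that carries $s_i$. The law of $(S,T)$ is then the one in Definition 1.

\textit{Detection:} Let $\PP_\emptyset$ be the output law when every slot is idle. On $\{S\le\log A-\gamma\}$, the density of $\PP_t$ is at most $Ae^{-\gamma}$ times that of $\PP_\emptyset$. Hence
\begin{equation}\label{eq:c1}
\PP(\hat v=v,\ S\le\log A-\gamma)\le\frac1A\sum_{t=1}^AAe^{-\gamma}\,\PP_\emptyset(\hat v=t)\le e^{-\gamma}.
\end{equation}

\textit{Location:} On $\{T\le\log M-\gamma\}$ we have
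\[
\prod_{i=1}^Nq_i(Y_i)\le Me^{-\gamma}q_0(Y_1)\prod_{i=2}^N\bar q(Y_i).
\]
Let $F=\{y:4\bar q(y)\le q_0(y)\}$. On $F$ we have $(\sqrt{q_0}-\sqrt{\bar q})^2\ge q_0/4$, so $\int_Fq_0\le8h$. Since $Mh\le1$,
\begin{equation}\label{eq:c2}
\PP(T\le\log M-\gamma,\ Y_1\in F)\le8hMe^{-\gamma}\le8e^{-\gamma}.
\end{equation}
If $T\le\log M-\gamma$ and $Y_1\notin F$, then the event
\[
L=\Big\{\prod_{i=1}^Nq_i(Y_i)\le4Me^{-\gamma}\prod_{i=1}^N\bar q(Y_i)\Big\}
\]
occurs. Put $\eta=e^{-2\gamma/3}$ and $B=\lceil\eta M\rceil\le A$. Split $\{1,\dots,A\}$ into at most $2A/B$ intervals of size at most $B$.

Fix one interval $[t_0,t_1]$. Let $\tilde\PP$ be the product law with density $\bar q$ in slots $t_0,\dots,t_1+N-1$ and $q_0$ elsewhere. For $t\in[t_0,t_1]$, at most $B-1$ of these slots are idle under $\PP_t$. Obtain $\PP_t'$ from $\PP_t$ by changing $q_0$ to $\bar q$ in those idle slots. The total variation distance between densities $f$ and $g$ is at most $(1-(\int\sqrt{fg})^2)^{1/2}$. The distance between $\PP_t$ and $\PP'_t$ is therefore at most
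\[
\sqrt{1-(1-h)^{2(B-1)}}\le\sqrt{2(B-1)h}\le\sqrt{2\eta}.
\]
The laws $\PP_t'$ and $\tilde\PP$ differ only in the $N$ slots of the word. Thus
\[
\PP_t(\hat v=t,\,L)\le\sqrt{2\eta}+4Me^{-\gamma}\,\tilde\PP(\hat v=t).
\]
The terms $\tilde\PP(\hat v=t)$ sum to at most one in each interval. Averaging over $t$ gives
\begin{equation}\label{eq:c3}
\PP(\hat v=v,\,L)\le\sqrt{2\eta}+\frac{8Me^{-\gamma}}{B}\le(\sqrt2+8)e^{-\gamma/3}.
\end{equation}
Adding \eqref{eq:c1}--\eqref{eq:c3} gives $\PP(\hat v=v,\,\Delta\le-\gamma)\le19e^{-\gamma/3}$, which proves the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
\textit{Setup:} Put $\gamma_0=e^{96}$ and write $\gamma=\gamma_0+104\kappa$. We show that
\begin{equation}\label{eq:goal}
\eps_\seq(\sw)\le\PP(\Delta\le\gamma)+14e^{-\kappa}.
\end{equation}
This is trivial for $\kappa<1$, so let $\kappa\ge1$.

\textit{Codeword:} Let $\pi$ be uniform among the permutations of $\{1,\dots,N\}$ with $\pi(1)=1$. Send $(s_{\pi(1)},\dots,s_{\pi(N)})$, and define
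\[
f_i=q_{\pi(i)},\qquad r_1=q_0,\qquad r_i=\frac1{N-i+1}\sum_{j=i}^Nf_j\quad(i\ge2).
\]
For $i\ge2$, the density $r_i$ is determined by $\pi(1),\dots,\pi(i-1)$. It is the conditional mean of $f_i$ given these values.

\textit{Decoder:} Let $m=\lceil\kappa/h\rceil$, with $m=\infty$ if $h=0$. The window $(z_1,\dots,z_N)=(y_t,\dots,y_{t+N-1})$ is accepted if it passes all three tests
\begin{align}
\prod_{i=1}^Nf_i(z_i)&>Ae^{\kappa}\prod_{i=1}^Nq_0(z_i),\label{eq:t1}\\
\prod_{i=1}^Nf_i(z_i)&>Me^{2\kappa}\prod_{i=1}^Nr_i(z_i),\label{eq:t2}\\
\prod_{i=2}^{jm+1}\bar q(z_i)&>\prod_{i=2}^{jm+1}q_0(z_i)\quad\text{for all integers $j\ge1$ with $jm\le n$}.\label{eq:t3}
\end{align}
The decoder declares the first accepted $t$, and declares $A$ if there is none. It is sequential.

\textit{Error event:} As in \cite{CTW,SJR}, an error implies one of three events.
\begin{itemize}
\item $E_1$: a window with $t\le v-N$ is accepted.
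\item $E_2$: a window with $v-N<t<v$ is accepted.
\item $E_3$: the window with $t=v$ is rejected.
\end{itemize}
All probabilities below include the choice of $\pi$.

\textit{Performance Evaluation:} An idle window passes \eqref{eq:t1} with probability at most $e^{-\kappa}/A$. Hence $\PP(E_1)\le e^{-\kappa}$.

For $E_2$, fix $v$ and consider the window at $t=v-d$, where $1\le d<\min\{v,N\}$. The outputs $z_1,\dots,z_d$ are idle, and $z_i\sim f_{i-d}$ for $i>d$. Put $j=\lfloor(d-1)/m\rfloor$. Let $G_d$ be the event that the $j$th inequality of \eqref{eq:t3} holds, or the sure event if $j=0$. It depends only on $z_2,\dots,z_d$. Markov's inequality for $\prod\sqrt{\bar q(z_i)/q_0(z_i)}$ shows that $\PP(G_d)\le(1-h)^{jm}$ for $j\ge1$. In all cases, $\PP(G_d)\le e^{-j\kappa}$.

Let $\Lambda=\prod_{i=1}^Nf_i(z_i)/r_i(z_i)$, with $0/0=0$. For $i\ge2$, condition on
\[
\pi(1),\dots,\pi(i-1)\quad\text{and}\quad z_1,\dots,z_{\max\{i,d\}}.
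\]
These outputs come from idle slots or from the first $i-d$ letters of the sent word. So $\pi(i)$ is still uniform on the unused indices, and the $i$th factor of $\Lambda$ has conditional mean at most one. The earlier factors and $G_d$ are fixed by the conditioning. Removing the factors in the order $i=N,\dots,2$ gives
\[
\EE[\Lambda\mathbf 1_{G_d}]\le\EE\Big[\frac{q_1(z_1)}{q_0(z_1)}\mathbf 1_{G_d}\Big]\le\PP(G_d),
\]
because $z_1$ is idle and independent of $G_d$. By \eqref{eq:t2}, this window is accepted with probability at most $e^{-2\kappa}e^{-j\kappa}/M$. Each $j$ arises from at most $m\le2\kappa/h$ values of $d$, and $\sum_{j\ge0}e^{-j\kappa}\le2$. Therefore
\[
\PP(E_2)\le\frac{e^{-2\kappa}}{M}\min\{A,N,2m\}\le4\kappa e^{-2\kappa}\le2e^{-\kappa}.
\]

For $E_3$, write the true window as $z_i=Y_{\pi(i)}$, where $(Y_1,\dots,Y_N)$ is independent of $\pi$. In particular, $\Delta$ is independent of $\pi$. The numbers $\rho_l=\int q_l\sqrt{q_0/\bar q}$, $2\le l\le N$, have average $1-h$. Maclaurin's inequality states that the mean product of $k$ nonnegative numbers drawn without replacement from a list is at most the $k$th power of the average of the list. So \eqref{eq:t3} fails with probability at most
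\[
\sum_{j\ge1:\,jm\le n}\EE\prod_{i=2}^{jm+1}\rho_{\pi(i)}\le\sum_{j\ge1}e^{-j\kappa}\le2e^{-\kappa}.
\]
Test \eqref{eq:t1} is passed whenever $\Delta>\gamma$. Test \eqref{eq:t2} reads $T-R>\log M+2\kappa$, where
\begin{equation}\label{eq:R}
R=\sum_{i=2}^N\log\frac{r_i(z_i)}{\bar q(z_i)}.
\end{equation}
Lemma~\ref{lem:perm} below gives a set $\Pi$ with $\PP(\pi\in\Pi)\ge1/2$ and
\[
\PP(\pi\in\Pi,\ \Delta>\gamma,\ \text{\eqref{eq:t2} fails})\le2e^{-\kappa}.
\]
Collecting the four estimates,
\[
\PP(\hat v\ne v,\ \pi\in\Pi)\le\PP(\pi\in\Pi)\,\PP(\Delta\le\gamma)+7e^{-\kappa}.
\]
Dividing by $\PP(\pi\in\Pi)$ shows that some fixed $\pi\in\Pi$ achieves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{The Cost of a Fixed Composition}
The term $R$ arises because the letters are drawn without replacement. It can be of order $N$ when the word has many distinct letters. We show that it is large only when $T$ is much larger.

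\begin{lemma}\label{lem:perm}
Let $z_i=Y_{\pi(i)}$, let $R$ be given by \eqref{eq:R}, and let $\gamma_0=e^{96}$. There is a set $\Pi$ with $\PP(\pi\in\Pi)\ge1/2$ such that, for all $\kappa\ge1$,
\[
\PP\big(\pi\in\Pi,\ T>\log M+\gamma_0+104\kappa,\ T-R\le\log M+2\kappa\big)\le2e^{-\kappa}.
\]
\end{lemma}

\begin{IEEEproof}
Write $k=N-i+1$. Since $r_i\le(n/k)\bar q$ for $i\ge2$, we always have $R\le\sum_{k=1}^n\log(n/k)\le n$. If $n\le\gamma_0$, the event in the lemma is empty for any $\Pi$. So let $n>\gamma_0$, and put $b=1/\log n<1/96$.

Let $U=q_l(\bar Y)/\bar q(\bar Y)$, where $l$ is uniform on $\{2,\dots,N\}$ and $\bar Y\sim\bar q$ is independent of $l$. Then $0\le U\le n$ and $\EE U=1$. Define
\[
\phi(u)=u\log u-u+1,\qquad J=n\,\EE\phi(U)=\sum_{l=2}^ND(q_l\|\bar q).
\]
We bound $T$ from below and $R$ from above in terms of $J$.

\textit{Lower bound on $T$:} Let $g(u)=u-u^{1-b}-b(u-1)$. Both $g$ and $\phi$ vanish at $1$, as do their derivatives. On $(0,n]$ we have $u^{-b}\ge1/e$, and so
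\[
g''(u)=b(1-b)u^{-1-b}\ge\frac b{3u}=\frac b3\phi''(u).
\]
Hence $g\ge b\phi/3$ on $[0,n]$. Using $\int q_1^{1-b}q_0^b\le1$ and $w\le e^{w-1}$,
\[
\EE e^{-bT}\le\prod_{l=2}^N\int q_l^{1-b}\bar q^{\,b}\le e^{-n\EE g(U)}\le e^{-bJ/3}.
\]
By Markov's inequality, outside an event of probability at most $e^{-\kappa}$,
\begin{equation}\label{eq:Tlow}
bJ\le3bT+3\kappa.
\end{equation}

\textit{Upper bound on $R$:} For $i\ge2$, let $a_i=\int r_i\sqrt{r_i/\bar q}-1$. This is nonnegative by Jensen's inequality, and it is determined by $\pi(1),\dots,\pi(i-1)$. Given $(\pi(j),z_j)_{j<i}$, the output $z_i$ has density $r_i$. So $\sqrt{r_i(z_i)/\bar q(z_i)}$ has conditional mean $1+a_i\le e^{a_i}$. It follows that $\EE\exp(R/2-\sum_ia_i)\le1$. Outside an event of probability at most $e^{-\kappa}$,
\begin{equation}\label{eq:Rup}
R\le2\sum_ia_i+2\kappa.
\end{equation}

To estimate $\EE a_i=\EE\sqrt{r_i(z_i)/\bar q(z_i)}-1$, condition instead on $\pi(i)=l$ and $z_i=y$ only. Put $u=q_l(y)/\bar q(y)$. The other $k-1$ indices in $r_i$ form a uniform subset of the $n-1$ indices other than $l$. The conditional mean of $r_i(y)/\bar q(y)$ is therefore
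\[
\frac1k\Big(u+(k-1)\frac{n-u}{n-1}\Big)=1+c_k(u-1),\qquad c_k=\frac{n-k}{k(n-1)}\le\frac1k.
\]
By concavity of the square root, $\EE a_i\le\EE[U(\sqrt{1+c_k(U-1)}-1)]$. Since $\EE U=1$, we get $\EE\sum_ia_i\le\EE\psi(U)$, where
\[
\psi(u)=\sum_{k=1}^n\Big[u\big(\sqrt{1+c_k(u-1)}-1\big)-\frac{c_k}2(u-1)\Big].
\]

We claim that $\psi\le4bn\phi$ on $[0,n]$. For $u\le e^2$, use $\sqrt{1+w}-1\le w/2$. As $\phi''\ge e^{-2}$ on this range and $n>e^{96}$,
\[
\psi(u)\le\frac{(u-1)^2}2\sum_{k=1}^n\frac1k\le e^2(1+\log n)\phi(u)\le4bn\phi(u).
\]
For $e^2\le u\le n$, use $\sqrt{1+w}-1\le\sqrt w$. On this range $\sqrt u/\log u$ is increasing and $u\log u\le2\phi(u)$. Thus
\[
\psi(u)\le u\sum_{k=1}^n\sqrt{u/k}\le2u\sqrt{un}\le2bn\,u\log u\le4bn\phi(u).
\]
This proves the claim, and so $\EE\sum_ia_i\le4bJ$. The set $\Pi=\{\pi:\sum_ia_i\le8bJ\}$ therefore has probability at least $1/2$.

\textit{Combination:} If $\pi\in\Pi$ and both \eqref{eq:Tlow} and \eqref{eq:Rup} hold, then
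\[
R\le16bJ+2\kappa\le48bT+50\kappa.
\]
Suppose also that $T>\log M+\gamma_0+104\kappa$. Since $48b\le1/2$ and $b\log M\le b\log N\le2$,
\[
T-R\ge(1-48b)T-50\kappa>\log M-96+\frac{\gamma_0}2+2\kappa>\log M+2\kappa.
\]
So the event in the lemma requires \eqref{eq:Tlow} or \eqref{eq:Rup} to fail.
\end{IEEEproof}

\subsection{Sequences of Channels}
\label{sec:sequences}

\begin{corollary}\label{cor:seq}
Consider any sequence of memoryless channels and words.
\begin{enumerate}
\item If $\Delta\to\infty$, then $\eps_\seq(\sw)\to0$. If $\Delta\to-\infty$, then $\eps(\sw)\to1$.
\item If $\PP(|\Delta|\le\gamma)\to0$ for every fixed $\gamma$, then $\eps(\sw)$ and $\eps_\seq(\sw)$ both equal $\PP(\Delta\le0)+o(1)$. In this case they vanish if and only if $\Delta\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:main}, let $A\to\infty$ and then $\gamma\to\infty$.
\end{IEEEproof}

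\begin{IEEEproof}[Verification of Examples \ref{ex:rare} and \ref{ex:photon}]
In Example~\ref{ex:rare}, with probability at least $1-1/N$ no letter $x(1)$ produces the output $2$. Then $S\le N\log N=o(\log A)$. So $\Delta\to-\infty$ for every sequence of words.

In Example~\ref{ex:photon}, put $\tau=c(\log N)/N$. Since $h\le\tau$, every word has $\log M\sim\log N$. Let $p$ be the fraction of letters $x(1)$ among $s_2,\dots,s_N$, so that $\bar q(1)=p\tau+(1-p)A^{-2}$. These letters produce $K\sim\mathrm{Bin}(pn,\tau)$ ones. With probability $1-o(1)$, no other letter of the word produces a one.

The zeros contribute $n\bar q(1)-pn\tau+o_P(1)=o_P(1)$ to $T$, because $N\tau^2\to0$. The ones contribute $K\log(1/p)+o_P(1)$, read as $0$ if $p=0$. The variance of $K\log(1/p)$ is $O(\log N)$ uniformly in $p$. Hence
\[
T=\big(c\,p\log(1/p)+o_P(1)\big)\log N.
\]
The maximum of $p\log(1/p)$ is $1/e$. If $c<e$, then $\Delta\to-\infty$ for every sequence of words. If $c>e$, take $p\to1/e$. Then $T-\log M\to\infty$. Also $K\ge1$ with probability $1-o(1)$, and then $S\ge2\log A-O(\log N)$. So $\Delta\to\infty$.
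\end{IEEEproof}

We next derive single-letter thresholds. Suppose that $0<\alpha<\infty$ and that $x(1)$ exists. Let $V$ be the supremum over $x$ of the variance of $\log(dQ(\cdot|x)/dQ(\cdot|x(0)))$ under $Q(\cdot|x)$. Let
\[
\beta=-\log\big(1-H(Q(\cdot|x(1)),Q(\cdot|x(0)))\big)
\]
be the Bhattacharyya distance between $x(1)$ and $x(0)$. For an input law $p$, let $I(p)$ be the mutual information and let $D(p)=\sum_xp_xD(Q(\cdot|x)\|Q(\cdot|x(0)))$.

\begin{corollary}\label{cor:single}
Suppose further that $V=o(N\alpha^2)$ and that one of the following holds.
\begin{enumerate}
\item[(a)] $N\beta/\log(2N)\to\infty$. In this case put $\Gamma=N\alpha$.
\item[(b)] $|\mathcal X|$ is bounded, $N\alpha=O(\log A)$, and $\log\min\{A,N\}/\log A\to\theta>0$. In this case put
\[
\Gamma=N\max_p\min\{D(p),\,I(p)/\theta\}.
\]
\end{enumerate}
Then $\eps^*_\seq\to0$ if $\liminf\Gamma/\log A>1$, and $\eps^*\to1$ if $\limsup\Gamma/\log A<1$.
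\end{corollary}

\begin{IEEEproof}
(a) For every sequence of words, $\EE S\le N\alpha$, and $S=\EE S+o_P(N\alpha)$ by Chebyshev's inequality. The converse follows from Corollary~\ref{cor:seq}.

For the direct part, let $0<\eta\le1/2$. Take $s_1=x(1)$, let $k=\lfloor\eta n\rfloor$ of the other letters be $x(0)$, and let the rest be $x(1)$. Since $\sqrt H$ is a metric,
\[
H(q_0,\bar q)+H(q_1,\bar q)\ge\tfrac12(1-e^{-\beta})\ge\tfrac14\min\{\beta,1\}.
\]
Each of the two letters occurs at least $k$ times among $s_2,\dots,s_N$, and $k+1\ge\eta N/2$. Therefore
\begin{align}
-\log\EE e^{-T/2}&=\beta-\sum_{i=2}^N\log\big(1-H(q_i,\bar q)\big)\ge\beta+\frac k4\min\{\beta,1\}\nonumber\\
&\ge\max\Big\{\beta,\ \frac{\eta N}8\min\{\beta,1\}\Big\}.\label{eq:two}
\end{align}
For fixed $\eta$, the last expression divided by $\log(2N)$ tends to infinity. To see this, use the first entry along subsequences with bounded $N$, and the second along subsequences with $N\to\infty$. Markov's inequality and $M\le N$ now give $T-\log M\to\infty$. Also $\EE S\ge(1-\eta)N\alpha$, so $S-\log A\to\infty$ if $\eta$ is small enough.

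(b) Here $N\to\infty$ and $\alpha\to0$. Jensen's inequality gives $H(f,g)\le D(f\|g)/2$. By convexity, every word has $h\le\alpha/2$, and so
\begin{equation}\label{eq:M}
\log M=\log\min\{A,N\}-O(\log\log A).
\end{equation}
Let $p$ be the type of $s_2,\dots,s_N$. Then $\EE S=ND(p)+o(1)$, $\EE T=NI(p)+o(1)$ and $\operatorname{Var}S=o(\log^2A)$.

To bound $\operatorname{Var}T$, let $i\ge2$ and $s_i=x$. Then $q_i/\bar q\le1/p_x$ and $H(q_i,\bar q)\le2H(q_i,q_0)+2h\le2\alpha$. The elementary inequality $\sqrt u\,|\log u|\le(2+\log^+u)|\sqrt u-1|$ gives
\[
\int q_i\log^2\frac{q_i}{\bar q}\le2\Big(2+\log\frac1{p_x}\Big)^2H(q_i,\bar q)\le\frac{16\alpha}{p_x}.
\]
Hence $\operatorname{Var}T\le V+16|\mathcal X|n\alpha=o(\log^2A)$, and
\[
\Delta=\min\{ND(p)-\log A,\ NI(p)-\theta\log A\}+o_P(\log A).
\]
This gives the converse. For the direct part, any law $p$ admits a type $p'$ of length $n$ with $p'\ge(1-|\mathcal X|/n)p$. As $D$ and $I$ are nonnegative and concave, passing from $p$ to $p'$ loses at most the factor $1-|\mathcal X|/n$ in each. Apply this to a maximizing $p$ and use Corollary~\ref{cor:seq}.
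\end{IEEEproof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Case (a) is a corrected form of Theorem 1 of \cite{SJR}, with a strong converse. It does not need $N\to\infty$, $\alpha\to\infty$, finite alphabets or convergence of the channels. It includes the theorem of \cite{CTW} for a fixed DMC with $0<\alpha<\infty$.
\item Neither the condition on $V$ nor the condition on $\beta$ can be dropped from case (a). Example~\ref{ex:rare} violates only the first, and Example~\ref{ex:photon} only the second.
\end{enumerate}
\end{remarks}

\section{Trade-off in the AWGN Channel}
\label{sec:awgn}
Consider the AWGN channel with unquantized output, noise variance $\sigma^2$ and $x(0)=0$. Let $P$ be the peak power and put $\En=NP/(2\sigma^2)$. The on-off alphabet $\{0,\sqrt P\}$ is the one used in \cite{SJR}. There, $\En$ slightly above $\log A$ (by a constant factor) is found to suffice when $P\to\infty$. We now allow every scaling of $N$, including long words at low power.

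\subsection{The Threshold for Every Word Length}

\begin{corollary}\label{cor:awgn}
Let $\En/\log A\to c\in(0,\infty)$ and $\log\min\{A,N\}/\log A\to\theta\in[0,1]$. For $\mathcal X=\{0,\sqrt P\}$, we have $\eps^*_\seq\to0$ if $c>c^*(\theta)$ and $\eps^*\to1$ if $c<c^*(\theta)$, where
\[
c^*(\theta)=\begin{cases}1/(1-\theta),&0\le\theta\le1/2,\\ 4\theta,&1/2\le\theta\le1.\end{cases}
\]
For $\mathcal X=\{0,\pm\sqrt P\}$, the same holds with $c^*(\theta)=1$ for all $\theta$.
\end{corollary}

\begin{IEEEproof}
Scale so that $\sigma=1$. Then $\alpha=P/2$, $V=P$ and $\beta=P/8$, so $V/(N\alpha^2)=2/\En\to0$. If $\theta=0$, apply Corollary~\ref{cor:single}(a).

If $\theta>0$, case (b) applies and $NP^2\to0$. Let $X$ and $X'$ be independent inputs with law $p$, mean $\mu$ and output density $\bar q$. Let $\varphi$ be the $\mathcal N(\mu,1)$ density. Then $I(p)=\frac12\operatorname{Var}X-D(\bar q\|\varphi)$. Uniformly in $p$, as $P\to0$,
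\begin{equation}\label{eq:chi}
0\le D(\bar q\|\varphi)\le\int\frac{\bar q^2}{\varphi}-1=\EE e^{(X-\mu)(X'-\mu)}-1=O(P^2).
\end{equation}
For on-off inputs with duty cycle $w$, it follows that
\[
\Gamma=\En\max_{0\le w\le1}\min\{w,\,w(1-w)/\theta\}+o(1).
\]
The maximum is attained at $w=\max\{1-\theta,1/2\}$ and equals $1/c^*(\theta)$. For the second alphabet, the uniform law on $\pm\sqrt P$ gives $\Gamma=\En+o(1)$.
\end{IEEEproof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item With on-off inputs, the product $NP$ does not determine whether synchronization is possible. When $\theta>0$, a fixed fraction of the word must be left idle so that its shifts can be told apart. Antipodal inputs separate the shifts without this loss.
\end{enumerate}
\end{remarks}

\subsection{The Error Probability at the Threshold}
Theorem~\ref{thm:main} also resolves the transition from error $1$ to error $0$. Let $W$ be a Brownian motion with $W(0)=0$, drift $1$ and variance $2$ per unit time.

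\begin{corollary}\label{cor:exact}
Let $\mathcal X=\{0,\sqrt P\}$ and $\En=\Theta(\log A)$, with $N$ arbitrary. Then $\eps^*$ and $\eps^*_\seq$ both equal $1-\sup_{0\le p\le1}\Psi(p)+o(1)$, where
\[
\Psi(p)=\PP\big(W(p(1-p)\En)>\log\min\{A,N\},\ \ W(p\En)>\log A\big).
\]
\end{corollary}

\begin{IEEEproof}
Let $\sigma=1$ and $\ell=\log A$. By passing to subsequences, we may treat the cases below separately.

\textit{Short words, $N\le\ell^3$:} We show that $\sup\Psi$, $1-\eps^*$ and $1-\eps^*_\seq$ all equal $\PP(W(\En)>\ell)+o(1)$. Since $W(\En)$ is Gaussian with variance $\Theta(\ell)$, changing the level or the time by $o(\sqrt\ell)$ changes this probability by $o(1)$.

For $u>0$, $\PP(W(t)>u)$ increases with $t$. For any word, $S$ has the law of $W(t)$ for some $t\le\En$. These facts, and Theorem~\ref{thm:main} with $\gamma=\log\ell$, bound all three quantities from above.

For the lower bounds, put $\eta=\ell^{-3/4}$. In $\Psi(1-\eta)$, the first event has probability $1-o(1)$, and the second time is $\En-O(\ell^{1/4})$. For the word in \eqref{eq:two}, $S$ has the law of $W(\En-O(\ell^{1/4}))$. As $\beta=\En/(4N)$, the right side of \eqref{eq:two} is $\Omega(\ell^{1/8})$: use its first entry if $N\le\ell^{7/8}$, and its second otherwise. Hence $T-\log M-\log\ell\to\infty$, and Theorem~\ref{thm:main} with $\gamma=\log\ell$ completes this case.

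\textit{Long words, $N>\ell^3$:} Now $NP^2\to0$, and \eqref{eq:M} holds because $h\le P/4$. Consider any sequence of words. Let $p$ be the duty cycle of $s_2,\dots,s_N$, and let $\varphi$ be the $\mathcal N(p\sqrt P,1)$ density. The first letter contributes $o_P(1)$ to $S$ and $T$.

Put $Z=\sum_{i\ge2}\log(\bar q(Y_i)/\varphi(Y_i))$. By \eqref{eq:chi}, $\EE Z=nD(\bar q\|\varphi)\to0$. By the AM--GM inequality, $\EE e^{-Z}=\prod_{i\ge2}\int q_i\varphi/\bar q\le1$. So the nonnegative variable $e^{-Z}-1+Z$ has vanishing mean, and $Z\to0$. We may therefore replace $\bar q$ by $\varphi$ in $T$. Both sums are then affine in the Gaussian noise. Computing their means and covariance shows that, up to $o_P(1)$, the pair $(T,S)$ has the law of
\[
\big(W(p(1-p)\En),\ W(p\En)\big).
\]

Let $\Psi^+$ and $\Psi^-$ denote $\Psi$ with both levels raised and lowered, respectively, by $\ell^{1/8}$. Then $\Psi^+\le\Psi\le\Psi^-$. Theorem~\ref{thm:main} with $\gamma=\ell^{1/8}/2$ gives
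\[
\Psi^+(p)-o(1)\le1-\eps_\seq(\sw)\le1-\eps(\sw)\le\Psi^-(p)+o(1).
\]
It remains to find, for any sequence $p\in[0,1]$, multiples $p'\in[0,1]$ of $1/n$ with $\Psi^+(p')\ge\Psi^-(p)-o(1)$.

If $p\En\le\ell/2$, then $\Psi^-(p)\to0$ and any $p'$ will do. Otherwise $p$ is bounded away from zero, and we take $p'=\lfloor n(p-\ell^{-3/4})\rfloor/n$. Both times change by $O(\ell^{1/4})$, so both values of $W$ change by $O_P(\ell^{1/4})$. This change, and the change of level, are negligible for a coordinate with variance $\Theta(\ell)$. That covers the second coordinate, and also the first when $p\le3/4$. When $p>3/4$, the first time increases by $\Theta(\ell^{1/4})$. The first coordinate then increases by more than $2\ell^{1/8}$ with probability $1-o(1)$, which makes up for the change of level.
\end{IEEEproof}

\section{Conclusion}
On every memoryless channel, two sums of independent log-likelihood ratios determine the optimal synchronization error for a given composition, up to a shift of their levels and a universal remainder that decays exponentially in the shift. The same bounds hold for sequential and non-sequential decoders. The rule $N\alpha(Q)\approx\log A$ is the true threshold under the variance and Bhattacharyya conditions of Corollary~\ref{cor:single}(a), and it can fail without either one. For the on-off AWGN channel with $NP/\sigma^2$ of order $\log A$, we obtained the threshold and the asymptotic error probability for every scaling of the word length. Numerically useful constants in Theorem~\ref{thm:main}, and an extension to channels with memory, are left open.

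\end{document}
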